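\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\uP}{\underline P}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{Quantifying Input Uncertainty at Every Depth of the Output Tail}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Simulation is often used to assess events that are too rare to observe directly. When the input distributions are estimated from $n$ observations, the existing confidence band for the output distribution has constant width of order $n^{-1/2}$, and so cannot resolve such events. We construct a band that controls relative error, including at probabilities far below $1/n$. It covers the entire output distribution in finite samples, for arbitrary system logic and arbitrary input distributions. It rests on a new multiplicative moment inequality for penalized empirical likelihood, whose constants depend on neither the horizon nor the number of inputs. The underlying bounds are instance-optimal. For every model, threshold and input distribution, they are at least as tight in expected logarithm as any rule that gives the same moment guarantee, under independence alone, from one twelfth of the data. We also compare them with rules that exploit identical distribution, and prove that no method can match all such rules within a constant factor. In the center of the distribution, the band adapts to the input variance without estimating it.
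\end{abstract}

\section{Introduction}

A simulation model combines random inputs through a known system logic. In applications the input distributions are fitted to data, and the fitting error carries over to every conclusion drawn from the model. Accounting for this error is the input uncertainty problem.

Most methods for this problem rely on a normal approximation. They include the bootstrap and the delta method \cite{CH}, subsampling \cite{LQ2}, and empirical likelihood \cite{Owen,LQ1}. Chen, Lam and Liu \cite{CLL} moved from a scalar target to the whole output distribution, for which they obtained an asymptotically exact band of constant width. They asked for bands whose width varies with the threshold. For the tail, Huang, Lam and Liu \cite{HLL} analyzed sums of i.i.d.\ inputs. They found that the data requirement depends strongly on how the rare event occurs, and observed that the bootstrap can badly understate the error. In reliability, exact bounds from binomial component data go back to Buehler \cite{Bu}, and asymptotic likelihood ratio bounds for monotone systems to Myhre and Saunders \cite{MS}. For a single mean, empirical likelihood has finite-sample guarantees \cite{HT,MRSWW} and is optimal in a large deviations sense \cite{VEK}.

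These works leave a basic question open. A simulation can recombine $n$ observations into scenarios of probability much smaller than $1/n$. For a general model, which statements about such probabilities do the data justify, and does one procedure deliver all of them?

Our main contribution is such a procedure. We split the data into groups and optimize the tail probability over the group distributions, with a likelihood penalty acting on its \emph{logarithm}. Theorem \ref{thm:moment} bounds a prescribed moment of the resulting relative error by exactly one, for every model. Theorem \ref{thm:band} turns this into a finite-sample band. Theorem \ref{thm:opt} proves instance optimality, with a factor of 12 in the data size, among rules whose validity uses only independence. Theorem \ref{thm:width} and Proposition \ref{prop:imp} show what can and cannot be achieved against unrestricted rules.

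The main technical difficulty is that a rare event may involve any number of inputs, so that a constant factor lost per input would compound exponentially. We avoid any loss by modifying the empirical likelihood program so that a negative power of its value becomes concave in each observation. Jensen's inequality then handles one group. Passing to many groups follows the coordinatewise induction of Maurey \cite{Ma} and Talagrand \cite{Ta}. Our optimality proof uses the Donsker--Varadhan inequality, as is standard for e-values \cite{GHK}. Measuring optimality on each instance by a factor in the sample size follows work such as \cite{VV}.

Section \ref{sec:form} formulates the problem. Section \ref{sec:meth} gives the construction and its guarantees. Section \ref{sec:impl} treats computation and width. Section \ref{sec:tech} explains the key lemmas, and Section \ref{sec:conc} concludes. All proofs are in the Appendix.

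\medskip
\noindent\textbf{Notations.} We write $\nu(g)=\int g\,d\nu$, $\delta_x$ for a point mass, and $\KL(\mu\|\nu)=\mu(\log(d\mu/d\nu))$ for relative entropy. Spaces are standard Borel and given functions are measurable. If a supremum or infimum is not measurable, its expectation is an outer expectation, and a coverage event contains a measurable event of the stated probability. We repeatedly use the Donsker--Varadhan inequality
\begin{equation}\label{eq:DV}
\mu(\log\varphi)\le \KL(\mu\|\nu)+\log\nu(\varphi),\qquad \varphi\ge0 .
\end{equation}

\section{From Constant-Width to Relative-Scale Input Uncertainty}\label{sec:form}

\subsection{The Constant-Width Problem}

There are $m$ independent input sources with unknown distributions $\uP=(P_1,\dots,P_m)$. We have $n_i$ i.i.d.\ observations from source $i$, and $n=\sum_in_i/m$. The output is
\[
Y=h(\mathbf X_1,\dots,\mathbf X_m)\in(-\infty,\infty],
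\]
where $h$ is known and $\mathbf X_i=(X_i(1),\dots,X_i(T_i))$ consists of independent draws from $P_i$. Put $T=\sum_iT_i$. The target is the tail function $S(t)=S(t,\uP)=\Prob(Y>t)$.

Suppose that $S$ is continuous, $n_i/n\to\beta_i>0$, and the number of simulation runs is proportional to $n$. It is shown in \cite{CLL} that the scaled estimation error then converges to the sum of a time-changed Brownian bridge and an independent Gaussian process. The latter represents the input noise. On the $\sqrt n$ scale its variance is
\begin{equation}\label{eq:sigma}
\sigma^2(t)=\sum_{i=1}^m\frac1{\beta_i}\Var_{x\sim P_i}\Big(\sum_{l=1}^{T_i}\Prob(Y>t\mid X_i(l)=x)\Big).
\end{equation}
The associated band does not distinguish $S(t)$ from zero when $S(t)\ll n^{-1/2}$.

\subsection{Input Uncertainty on the Relative Scale}

For $\lambda>0$, call nonnegative statistics $U$ and $L$ upper and lower \emph{$\lambda$-certificates} for a probability $\psi$ if, under every admissible input law,
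\begin{equation}\label{eq:cert}
\E[U^{-\lambda}]\le\psi^{-\lambda},\qquad \E[L^\lambda]\le\psi^\lambda .
\end{equation}
By Markov's inequality, $U$ understates $\psi$ by more than a factor $\kappa$ with probability at most $\kappa^{-\lambda}$. In particular $\alpha^{-1/\lambda}U$ is an upper confidence bound of level $1-\alpha$. For $\lambda=1$, a planner who authorizes $a/U$ uses of the real system incurs at most $a$ failures in expectation.

One might try to optimize $\psi$ over a likelihood ball whose radius does not grow with the model, as in \cite{LQ1}. This fails in the tail. Take $m$ fair coins, each read once and observed $b$ times, and the event that all show heads. As $m\to\infty$, a number $m_0\sim2^{-b}m$ of the coins show no head in the data. Every product law within total relative entropy $r$ of the empirical laws gives the event probability at most $(r/m_0)^{m_0}$. This is below the true value $2^{-m}$ if $r=o(m)$, so the coverage tends to zero.

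Admitting dependent laws into the ball creates a different problem. Mass $1-e^{-r}$ can then be moved onto any nonempty event. A single coin already requires $r$ of order $1/b$, so the bound never falls below that order. A different construction is needed.

\section{Methodology to Quantify Input Uncertainty in the Tail}\label{sec:meth}

\subsection{Main Idea on Band Construction}

Divide the data of source $i$ into $K_i\ge T_i$ groups of equal size at least two, discarding any remainder. Number all groups $j=1,\dots,K$. Group $j$ has size $b_j$, input space $E_j$, true distribution $\mu_j$ and empirical distribution $\hat\mu_j$. Write $E=\prod_jE_j$, $\mu=\bigotimes_j\mu_j$ and $\hat\mu=\bigotimes_j\hat\mu_j$.

Given $x\in E$, run the model by drawing the $T_i$ inputs of source $i$, without replacement and in random order, from the coordinates of $x$ belonging to that source. Let $f_t(x)$ be the probability that this run exceeds $t$. Then $\mu(f_t)=S(t)$, and $\mu(f_t)$ is linear in each $\mu_j$.

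Define the effective group size
\begin{equation}\label{eq:c}
c(b,\lambda)=\max_{b^{-1/2}\le\delta\le1}\ (1-\delta)\frac{\lambda(b\delta^2-1)}{\lambda\delta^2+1}.
\end{equation}
It is positive for $b\ge2$, and $c(b,\lambda)/b\to1$ as $b,\lambda\to\infty$. Taking $\delta=2/3$ gives
\begin{equation}\label{eq:12}
c(b,\lambda)\ge(4b-9)/39\ge b/12\qquad(b\ge12,\ \lambda\ge1).
\end{equation}
For a product probability measure $\nu=\bigotimes_j\nu_j$, let $D(\nu)=\sum_jc_j\KL(\hat\mu_j\|\nu_j)$, where $c_j=c(b_j,\lambda)$. For $f:E\to[0,1]$ put
\begin{equation}\label{eq:UL}
U_\lambda(f)=\sup_\nu\ \nu(f)e^{-D(\nu)/\lambda},\qquad
L_\lambda(f)=\inf_\nu\ \nu(f)e^{D(\nu)/\lambda},
\end{equation}
over all such $\nu$ with $D(\nu)<\infty$. The $\nu_j$ may put mass on unobserved inputs. Thus $U_\lambda$ accounts both for reweightings of the data and for scenarios that the data have missed.

To obtain a band, fix $\alpha\in(0,1)$ and, for $k\ge1$, set
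\[
\lambda_k=e^{\sqrt{k-1}},\qquad
\ell_k(s)=\log\frac{2e\,k(k+1)\lambda_k\,(2+\log(1/s))^2}{\alpha}.
\]
Our band is
\begin{equation}\label{eq:band}
\mathcal B(t)=\Big\{s\in[0,1]:\ se^{-\ell_k(s)/\lambda_k}\le U_{\lambda_k}(f_t)\ \text{ and }\ L_{\lambda_k}(f_t)\le se^{\ell_k(s)/\lambda_k}\ \text{ for all }k\Big\}.
\end{equation}
Both functions of $s$ are increasing and extend continuously by zero at $s=0$, so $\mathcal B(t)$ is an interval. Using only finitely many $k$ enlarges it.

\subsection{Main Theoretical Guarantees}

The first result does not use the special form of $f_t$, and it allows all the $\mu_j$ to differ.

\begin{theorem}[Relative moment inequality]\label{thm:moment}
Let the groups be independent, with group $j$ consisting of $b_j\ge2$ i.i.d.\ draws from an arbitrary $\mu_j$. For every $K\ge1$, $f:E\to[0,1]$ and $\lambda>0$,
\[
\E[U_\lambda(f)^{-\lambda}]\le\mu(f)^{-\lambda},\qquad \E[L_\lambda(f)^\lambda]\le\mu(f)^\lambda .
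\]
\end{theorem}

\begin{theorem}[Finite-sample band]\label{thm:band}
For every $h$, every $\uP$ and every grouping as above,
\[
\Prob\big(S(t)\in\mathcal B(t)\text{ for all }t\in\mathbb R\big)\ge1-\alpha .
\]
\end{theorem}

Simultaneous coverage costs little. Given $\eps,s_0\in(0,1)$, choose the first $k$ with $\ell_k(s_0)\le\eps\lambda_k$ and put $\lambda=\lambda_k$. Then every $s\in\mathcal B(t)$ with $s\ge s_0$ satisfies
\begin{equation}\label{eq:price}
e^{-\eps}L_\lambda(f_t)\le s\le e^{\eps}U_\lambda(f_t),
\qquad\text{where}\quad \lambda=O\Big(\frac1\eps\log\frac{e\log(e/s_0)}{\alpha\eps}\Big).
\end{equation}
The depth $s_0$ enters through an iterated logarithm, as it does for a directly observed distribution \cite{DW}.

Next we compare \eqref{eq:UL} with an arbitrary rule that receives one observation from each group. The rule may be tailored to the model and to the true $\uP$. It must, however, remain valid for independent observations that are not identically distributed. Bounds derived from Hoeffding's or McDiarmid's inequality, for example, have this property.

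\begin{theorem}[Instance optimality]\label{thm:opt}
Let $\lambda\ge1$, and let all groups have size $b$.

\emph{(i)} Let $b=12$ and $f:E\to[0,1]$. Suppose $U',L':E\to[0,\infty)$ satisfy $\nu(U'^{-\lambda})\le\nu(f)^{-\lambda}$ and $\nu(L'^{\lambda})\le\nu(f)^\lambda$ for every product probability measure $\nu$. Then, for every data set,
\[
\hat\mu(\log L')\le\log L_\lambda(f)\le\log U_\lambda(f)\le\hat\mu(\log U').
\]

\emph{(ii)} Let $b\ge12$. Suppose only that $\nu\{U'<\nu(f_t)\}\le\alpha$ for every product probability measure $\nu$. Then, for every data set,
\[
\hat\mu\{U'<U_\lambda(f_t)\}\le\alpha+\sqrt{6\lambda T/b}.
\]
\end{theorem}

Since $\E\hat\mu=\mu$, the outer terms in (i) average to the expected logarithms of the competing certificates on a sample one twelfth as large. One pair of formulas therefore matches every such competitor, at any horizon and any level of rarity. Part (ii) gives a comparison with ordinary confidence bounds. There the factor in data size is of order $\lambda T$.

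Some restriction on the competitors is unavoidable, whichever method is used.

\begin{proposition}\label{prop:imp}
For every $\alpha\in(0,1/3)$ and integer $\kappa\ge1$, there are a model with $m=1$, $T=2$ and finite input space, a threshold $t$, and a sample size $n$ with the following property. Let $U$ be any upper confidence bound for $S(t,P)$ of level $1-\alpha$ under all $P$, based on $\kappa n$ i.i.d.\ observations. Then there are a distribution $P$ and a statistic $U'$, based on $n$ observations, such that $U'$ is an upper $1$-certificate under all i.i.d.\ laws and $\Prob_P(U\ge\kappa U')\ge1-3\alpha$.
\end{proposition}

\section{Implementation and Width}\label{sec:impl}

\subsection{Explicit Bounds and Monte Carlo Noise}

The programs \eqref{eq:UL} are nonconvex in general. Coverage is preserved if $U_\lambda$ is replaced by an upper bound and $L_\lambda$ by a lower bound, and the next lemma supplies such bounds. Write $a_j=c_j/\lambda$ and $\hat\psi=\hat\mu(f)$. Let $\hat g_j$ be the function on $E_j$ obtained by integrating $f$ against all $\hat\mu_l$ with $l\ne j$. Let $\hat G_j$ be its maximum over the observations in group $j$.

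\begin{lemma}\label{lem:explicit}
\emph{(i)} If $1/(1+a_j)\le\rho_j\le1$ for all $j$, then
\[
U_\lambda(f)\le\sup_{z\in E}\Big(\bigotimes_j\big((1-\rho_j)\hat\mu_j+\rho_j\delta_{z_j}\big)\Big)(f).
\]
\emph{(ii)} If $\hat G_j<a_j\hat\psi$ for all $j$, put $\phi_j=(a_j-\hat g_j/\hat\psi)/(a_j-1)$. Then
\[
L_\lambda(f)\ge\hat\psi\exp\Big(-\sum_j(a_j-1)\hat\mu_j(\phi_j\log\phi_j)\Big).
\]
In all cases, $L_\lambda(f)\ge\hat\psi-\sum_j\hat G_j/a_j$.
\end{lemma}

Suppose that $h$ is monotone and each input space has a largest element, possibly at infinity. Then the bound in (i) is the tail probability of one ordinary simulation, in which each input is occasionally replaced by that element.

Monte Carlo noise can also be included. Let $Y_1(\nu),\dots,Y_R(\nu)$, with $R\ge2$, be independent runs driven by $\nu$. We take them to be measurable functions of $\nu$ and of random numbers that are independent of the data. Let $u_t(\nu)$ and $l_t(\nu)$ be the certificates \eqref{eq:UL} for the mean of the single Bernoulli group $I(Y_r(\nu)>t)$, $r\le R$.

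\begin{corollary}\label{cor:MC}
Theorems \ref{thm:moment} and \ref{thm:band} remain true for $f_t$ if $\nu(f_t)$ is replaced by $u_t(\nu)$ in the definition of $U_\lambda$, and by $l_t(\nu)$ in that of $L_\lambda$.
\end{corollary}

No correction is needed for the number of candidates $\nu$ examined.

\subsection{Statistical Guarantees on the Width}

In this subsection $K_i=T_i$, and $\nu(f_t)$ is evaluated exactly. The following condition limits the effect behind Proposition \ref{prop:imp}. It is not needed for coverage.

\begin{assumption}[Finitely many extreme inputs]\label{as:N}
Each source $i$ has a set $Z_i$ of at most $N$ input values with the following property. For every input value $x$ of that source there is $z\in Z_i$ such that replacing $x$ by $z$, in any argument belonging to the source, never decreases $h$.
\end{assumption}

This holds for arbitrary logic on input spaces of size $N$. It holds with $N=1$ for the monotone models above, including those with multivariate inputs. Define
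\[
S^+(t,r)=\sup\big\{S(t,\uP'):\ P_i'=(1-\rho_i)P_i+\rho_i\Pi_i,\ \ 0\le\rho_i\le\min(1,rT_i/n_i)\big\},
\]
where the $\Pi_i$ are arbitrary distributions.

\begin{theorem}[Comparison with unrestricted rules]\label{thm:width}
Suppose Assumption \ref{as:N} holds. Fix $t$, $\lambda\ge1$ and $\eps,\beta\in(0,1)$. Let
\[
r=\frac{12\lambda T}{\eps}+\frac{2T^2}{\eps^2}\log\frac{2TN^T}{\beta},\qquad S^+=S^+(t,3r),
\]
and suppose $rT\le\eps\min_jb_j$.

\emph{(i)} With probability at least $1-\beta$,
\[
S(t)-2\eps e^{3\eps}S^+\le L_\lambda(f_t)\le U_\lambda(f_t)\le e^{3\eps}S^+ .
\]
The same holds for the bounds of Lemma \ref{lem:explicit}, with $\rho_j=1/(1+a_j)$.

\emph{(ii)} Consider any closed confidence interval for $S(t)$ that has level $1-\alpha$ under all $\uP$ and uses at most $n_i/\kappa$ observations from each source $i$. It contains $[S(t),S^+]$ with probability at least $1-2\alpha-3rT/\kappa$.
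\end{theorem}

Together with \eqref{eq:price}, this says that if any valid interval attains relative accuracy $\eps$ at a threshold, then our band attains accuracy $O(\eps)$ there. The required factor in data size is polynomial in $T$, $1/\eps$ and $\log N$, and doubly logarithmic in the depth.

For example, let $Y$ count the failures among $T$ components, each failing with unknown probability $q$. Then $S^+(t,r)\le(1+rT/(nq))^TS(t)$. If $q=n^{-0.9}$, the probability of at least $k$ failures has order $n^{-0.9k}$. Both ends of the band equal this probability up to a factor $1+o_p(1)$.

At a fixed threshold, the width is governed by the variance function of \cite{CLL}.

\begin{proposition}\label{prop:bulk}
Fix $h$, $\uP$ and $t$ with $\sigma(t)>0$, and let $n_i/n\to\beta_i>0$. Without Assumption \ref{as:N}, every point of $\mathcal B(t)$ is within $(1+o_p(1))\sigma(t)\sqrt{(\log n)/n}$ of $\hat\mu(f_t)$.
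\end{proposition}

\section{Main Technical Developments}\label{sec:tech}

Consider one group of size $b$, and a function with values $y_1,\dots,y_b\in[0,1]$ at its observations. Empirical likelihood gives these observations weights $w_k$, and gives the remaining weight $v$ to the largest possible value, which is one. We add a reward $\delta v$ to its objective. The reward caps every optimal weight at $1/\delta$, and this cap yields concavity.

Fix $\lambda>0$ and $\delta\in(b^{-1/2},1)$, and put
\begin{equation}\label{eq:gamma}
\gamma=\frac{\lambda(b\delta^2-1)}{b(\lambda\delta^2+1)},\qquad p=\frac\lambda\gamma,
\qquad\text{so that}\qquad 1-\gamma=\frac1{\delta^2}\Big(\frac1p+\frac1b\Big).
\end{equation}
For $w\in(0,\infty)^b$ with $v=b-\sum_kw_k\ge0$, write $M=\sum_kw_ky_k+v$, and define
\begin{equation}\label{eq:H}
H(y)=\max_w\Big\{p\log\frac Mb+\sum_k\log w_k+\delta v\Big\}.
\end{equation}

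\begin{lemma}\label{lem:concave}
The function $e^{-\gamma H}$ is concave in each coordinate of $y\in[0,1]^b$.
\end{lemma}

The reward uses up at most a fraction $\delta$ of the likelihood penalty. This explains the factor $1-\delta$ in \eqref{eq:c}, and leads to the inequality for one group.

\begin{lemma}\label{lem:one}
Let $\hat\mu$ be the empirical distribution of $b\ge2$ i.i.d.\ draws from $\mu$. Let $g$ take values in $[0,1]$, let $\eps>0$, and put $c=c(b,\lambda)$. There are data-dependent probability measures $\nu^+$ and $\nu^-$, with $\KL(\hat\mu\|\nu^\pm)<\infty$, such that
\[
\E\big[\nu^+(g)^{-\lambda}e^{c\KL(\hat\mu\|\nu^+)}\big]\le(1+\eps)\mu(g)^{-\lambda},\qquad
\E\big[\nu^-(g)^{\lambda}e^{c\KL(\hat\mu\|\nu^-)}\big]\le(1+\eps)\mu(g)^{\lambda}.
\]
They can be chosen measurably in the data and in any parameter on which $g$ depends measurably.
\end{lemma}

The same power appears on both sides of each inequality, and $\eps$ is arbitrary. We can therefore replace the true group distributions one at a time without accumulating any loss.

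\section{Conclusion and Discussion}\label{sec:conc}

We have shown that input uncertainty can be quantified on the relative scale, over the whole output distribution and in finite samples, with no regularity conditions on the model. A single penalized likelihood formula is instance-optimal among certificates that rely only on independence.

Several limitations remain. We do not give an efficient algorithm for \eqref{eq:UL} in general. The explicit bounds retain coverage and Theorem \ref{thm:width}, but we do not claim Theorem \ref{thm:opt}(i) for them. Our width results concern input noise only, and we report no numerical experiments. In the center of the distribution, our width bound exceeds the order obtained in \cite{CLL} by $\sqrt{\log n}$. If asymptotic coverage suffices, the two bands can be intersected after splitting $\alpha$. The best constant in Theorem \ref{thm:opt}, and the simulation budget needed to attain the optimal width, are open.

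\appendix
\section{Proofs}

We prove the key lemmas first, then the main guarantees, and finally the results on implementation and width.

\subsection{Proofs of Results in Section \ref{sec:tech}}

\begin{proof}[Proof of Lemma \ref{lem:concave}]
The objective in \eqref{eq:H} is strictly concave in $w$. It tends to $-\infty$, uniformly in $y$, as $M$ or any $w_k$ tends to zero. Hence the maximizer is unique and continuous in $y$. With $s=p/M$, it is characterized by
\[
1/w_k=\delta+\theta+s(1-y_k),\qquad\theta\ge0,\quad\theta v=0 .
\]
Put $\xi=1+(\delta+\theta)/s>1$. Then
\begin{equation}\label{eq:KKT}
w_k=\frac1{s(\xi-y_k)}\le\frac1\delta .
\end{equation}
Fix $y_2,\dots,y_b$, and let primes denote derivatives in $y_1$. By the envelope theorem, $H$ is continuously differentiable, with $H'=sw_1=1/(\xi-y_1)$.

The optimality conditions are polynomial equations and inequalities, so $\xi$ and $v$ are semialgebraic functions of $y_1$. After removing finitely many points, $[0,1]$ thus splits into open intervals on which $\xi$ is differentiable and either $v\equiv0$ or $v>0$ throughout. We claim that $\xi'\le1-\gamma$ on each.

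\emph{Case $v\equiv0$.} Here $p=sM=\sum_ky_k/(\xi-y_k)$. Differentiating this identity gives
\[
\xi'=\frac{\xi w_1^2}{\sum_ky_kw_k^2}.
\]
By \eqref{eq:KKT}, the sequences $w_k$ and $y_kw_k$ are similarly ordered. Since $\sum_kw_k=b$, Chebyshev's sum inequality gives $\sum_ky_kw_k^2\ge M$. Summing $sw_k(\xi-y_k)=1$ over $k$ gives $s\xi b-p=b$, so $\xi/M=1/p+1/b$. By \eqref{eq:KKT} and \eqref{eq:gamma},
\[
\xi'\le\delta^{-2}(1/p+1/b)=1-\gamma .
\]

\emph{Case $v>0$.} Here $\theta=0$ and $s=\delta/(\xi-1)$. Since $M=b-\sum_kw_k(1-y_k)$, the identity $p=sM$ reads
\[
p=F(\xi,y):=\frac{\delta b}{\xi-1}-\sum_k\frac{1-y_k}{\xi-y_k}.
\]
Using $\xi-y_k\ge\xi-1$, we have
\[
\partial_{y_1}F=\frac{\xi-1}{(\xi-y_1)^2}\le\frac1{\xi-1},\qquad
-\partial_\xi F=\frac{\delta b}{(\xi-1)^2}-\sum_k\frac{1-y_k}{(\xi-y_k)^2}\ge\frac p{\xi-1}.
\]
Thus $\xi'\le1/p\le1-\gamma$, and the claim follows.

On each interval, $H''=(1-\xi')(H')^2\ge\gamma(H')^2$, which is equivalent to $(e^{-\gamma H})''\le0$. The first derivative of $e^{-\gamma H}$ is continuous, so it is nonincreasing on all of $[0,1]$. Symmetry handles the other coordinates.
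\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:one}]
If $\mu(g)=0$, take $\nu^\pm=\hat\mu$. Assume $\mu(g)>0$. We prove the first inequality for every bounded $g\ge0$ and every $\delta\in(b^{-1/2},1)$, with $c$ replaced by $c_\delta=(1-\delta)\gamma b$. A maximizer $\delta$ in \eqref{eq:c} gives $c_\delta=c$.

Let $X_1,\dots,X_b$ be the sample, and set
\[
G=(1+\eps)^{-1/\lambda}\operatorname*{ess\,sup}_\mu g,\qquad y_k=\min\{g(X_k)/G,1\},\qquad\bar y=\E y_1 .
\]
Then $G\bar y\ge(1+\eps)^{-1/\lambda}\mu(g)$. With $w$ the maximizer in \eqref{eq:H}, define
\[
\nu^+=\frac1b\Big(\sum_kw_k\delta_{X_k}+v\,\mu(\,\cdot\mid g\ge G)\Big).
\]
We have $\nu^+(g)\ge GM/b>0$. Put $W=-\sum_k\log w_k$. The log-sum inequality gives $\KL(\hat\mu\|\nu^+)\le W/b$, also when observations are tied. Moreover $W\ge\sum_k(1-w_k)=v$. Therefore
\[
\gamma H(y)\le\lambda\log\frac Mb-\gamma(1-\delta)W\le\lambda\log\frac{\nu^+(g)}G-c_\delta\KL(\hat\mu\|\nu^+).
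\]
By Lemma \ref{lem:concave} and independence, Jensen's inequality applies to each $y_k$ in turn. This gives
\[
\E\big[\nu^+(g)^{-\lambda}e^{c_\delta\KL(\hat\mu\|\nu^+)}\big]
\le G^{-\lambda}\E e^{-\gamma H(y)}
\le G^{-\lambda}e^{-\gamma H(\bar y,\dots,\bar y)}
\le(G\bar y)^{-\lambda}.
\]
The last step uses the feasible point $w=(1,\dots,1)$. The first inequality follows.

For the second, put $a=\mu(g)\le1$, $\Lambda=\lambda/a$ and $\tilde g=1+a-g$. Then $\tilde g>0$ and $\mu(\tilde g)=1$. Using $x\le e^{x-1}$ twice, every $\nu$ satisfies
\[
(\nu(g)/a)^\lambda\le e^{\Lambda(\nu(g)-a)}=e^{\Lambda(1-\nu(\tilde g))}\le\nu(\tilde g)^{-\Lambda}.
\]
Apply the first inequality to $\tilde g$ with exponent $\Lambda$ and the same $\delta$, and call the resulting measure $\nu^-$. Since $\Lambda\ge\lambda$ and $c_\delta$ increases with the exponent, the second inequality follows.

The constructions are measurable because $\operatorname{ess\,sup}g=\lim_k\mu(g^k)^{1/k}$ and $w$ is continuous in $(y,p)$.
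\end{proof}

\subsection{Proofs of Results in Section \ref{sec:meth}}

\begin{proof}[Proof of Theorem \ref{thm:moment}]
For the first inequality we may assume $\mu(f)>0$. Suppose $\nu_1,\dots,\nu_{j-1}$ have been constructed from the first $j-1$ groups. Integrate $f$ against these measures and against $\mu_{j+1},\dots,\mu_K$. The result is a function $g$ on $E_j$ that is independent of group $j$. Let $\nu_j$ be the measure $\nu^+$ of Lemma \ref{lem:one} for this $g$. Define
\[
V_j=(\nu_1\otimes\dots\otimes\nu_j\otimes\mu_{j+1}\otimes\dots\otimes\mu_K)(f)^{-\lambda}
\exp\Big(\sum_{l\le j}c_l\KL(\hat\mu_l\|\nu_l)\Big).
\]
Conditioning on the first $j-1$ groups gives $\E V_j\le(1+\eps)\E V_{j-1}$. Also $V_0=\mu(f)^{-\lambda}$ and $U_\lambda(f)^{-\lambda}\le V_K$. Hence
\[
\E[U_\lambda(f)^{-\lambda}]\le(1+\eps)^K\mu(f)^{-\lambda}.
\]
Let $\eps\downarrow0$. The second inequality follows from the same induction, using $\nu^-$ and the exponent $+\lambda$.
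\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:band}]
For a half-line $A$, define $f_A$ like $f_t$, with the event $\{Y\in A\}$. Both certificates are nondecreasing in $A$. Fix $k$, and write $\lambda=\lambda_k$ and $\alpha'=\alpha/(2k(k+1))$. Put $s_l=e^{-l/\lambda}$ for $l\ge0$. For $l\ge1$ let
\[
\pi_l=\frac{\lambda}{(\lambda+l-1)(\lambda+l)},\qquad
A_l=\bigcap_{t:\,S(t)\ge s_l}(t,\infty],\qquad
B_l=\bigcup_{t:\,S(t)\le s_{l-1}}(t,\infty].
\]
Then $\sum_l\pi_l=1$. By continuity of measure, $\mu(f_{A_l})\ge s_l$ and $\mu(f_{B_l})\le s_{l-1}$. Theorem \ref{thm:moment} and Markov's inequality show that, with probability at least $1-2\alpha'$,
\begin{equation}\label{eq:good}
U_\lambda(f_{A_l})^\lambda\ge\alpha'\pi_ls_l^\lambda,\qquad
L_\lambda(f_{B_l})^\lambda\le\frac{s_{l-1}^\lambda}{\alpha'\pi_l}\qquad\text{for all }l .
\end{equation}

If $S(t)>0$, choose $l$ with $s_l<S(t)\le s_{l-1}$. Then $A_l\subset(t,\infty]\subset B_l$, and $s_{l-1}^\lambda=es_l^\lambda$. Also $l-1\le\lambda\log(1/S(t))$ and $\lambda\ge1$, so
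\[
1/\pi_l\le\lambda\big(2+\log(1/S(t))\big)^2 .
\]
Thus \eqref{eq:good} implies both inequalities in \eqref{eq:band} for $s=S(t)$ and this $k$.

If $S(t)=0$, then $(t,\infty]\subset B_l$ for every $l$. Letting $l\to\infty$ in \eqref{eq:good} gives $L_\lambda(f_t)=0$, so both inequalities hold again. Summing $2\alpha'$ over $k$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
(i) By \eqref{eq:12}, $c_j\ge1$, so $\KL(\hat\mu\|\nu)\le D(\nu)$ for every product measure $\nu$. Apply \eqref{eq:DV} with $\varphi=U'^{-\lambda}$ and with $\varphi=L'^\lambda$. For $D(\nu)<\infty$ this gives
\[
\hat\mu(\log U')\ge\log\nu(f)-D(\nu)/\lambda,\qquad
\hat\mu(\log L')\le\log\nu(f)+D(\nu)/\lambda .
\]
Optimize over $\nu$. The middle inequality holds because $\nu=\hat\mu$ is feasible in both programs.

(ii) Write $c=c(b,\lambda)$ and $d_0=\lambda T/c$. Suppose $d=\KL(\hat\mu\|\nu)\in(d_0,\infty)$. Put $\theta=d_0/d$ and $\nu_j'=\theta\nu_j+(1-\theta)\hat\mu_j$. By convexity, $\KL(\hat\mu\|\nu')\le d_0$. Since $f_t$ is an average of nonnegative functions of $T$ coordinates each,
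\[
\nu'(f_t)\ge\theta^T\nu(f_t)\ge e^{-T/\theta}\nu(f_t)=\nu(f_t)e^{-D(\nu)/\lambda}.
\]
It follows that $U_\lambda(f_t)\le\sup\{\nu(f_t):\KL(\hat\mu\|\nu)\le d_0\}$, the supremum being over product measures. For each such $\nu$, Pinsker's inequality and \eqref{eq:12} give
\[
\hat\mu\{U'<\nu(f_t)\}\le\alpha+\sqrt{d_0/2}\le\alpha+\sqrt{6\lambda T/b}.
\]
Let $\nu(f_t)$ increase to its supremum.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:imp}]
Take $n$ large, $d=\kappa n$, and a prime $q>\max(d,n^3)$. Let $\mathcal C$ be the set of polynomials over $\mathbb F_q$ of degree less than $d$. For any polynomial $\theta$, let $\Gamma_\theta\subset\mathbb F_q^2$ be its graph and let $P_\theta$ be uniform on $\Gamma_\theta$. The input space is the disjoint union of $\mathbb F_q^2$ and $\mathcal C$. Set $h(x_1,x_2)=I(x_1\in\mathcal C,\ x_2\in\Gamma_{x_1})$ and $t=1/2$.

\emph{Every rule is large somewhere.} For $C\in\mathcal C$, the law $(1-\alpha/d)P_C+(\alpha/d)\delta_C$ has tail probability at least $\alpha/(2d)$. Its $d$-fold product is within total variation distance $\alpha$ of that of $P_C$. Hence
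\[
\Prob_{P_C}\big(U\ge\alpha/(2d)\big)\ge1-2\alpha .
\]
If $C$ is uniform on $\mathcal C$, its values at any $d$ distinct points are independent and uniform. The same is true of $x^d+C(x)$. The two families therefore give the same mixture law for $d$ observations. So the last display also holds under $P_\theta$ for some monic $\theta$ of degree $d$.

\emph{A tailored rule is small there.} Let $A$ be the event that $n$ observations are distinct points of $\Gamma_\theta$. For an arbitrary input law $P'$, put $a=1-P'(\Gamma_\theta)$, and let $s$ be the largest $P'$-mass of $d$ points of $\Gamma_\theta$. Each $\Gamma_C$ meets $\Gamma_\theta$ in at most $d$ points, so $S(t,P')\le a(a+s)$.

Let $\chi_n(s)$ be the supremum of the probability that $n$ i.i.d.\ draws are distinct, over laws giving mass at least $s$ to some $d$ points. Any $k$ i.i.d.\ draws from a $d$-point set are distinct with probability at most $e^{-k(k-1)/(2d)}$. Since $d=\kappa n$, it follows that $\chi_n(s)\to0$ for each $s>0$. As $\chi_n$ is nonincreasing, $\sup_ss\chi_n(s)\to0$. Conditioning on all observations lying in $\Gamma_\theta$ gives
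\[
S(t,P')\,\Prob_{P'}(A)\le ae^{-na}\big(a+s\chi_n(s)\big)\le u_n:=n^{-2}+n^{-1}\sup_ss\chi_n(s)=o(1/n).
\]
Define $U'=2u_n$ on $A$ and $U'=2$ otherwise. Then $\E_{P'}[S(t,P')/U']\le1$ for every $P'$. Under $P_\theta$ the event $A$ has probability at least $1-1/n$. For large $n$ we have $1/n\le\alpha$ and $2\kappa u_n\le\alpha/(2d)$, which proves the claim.
\end{proof}

\subsection{Proofs of Results in Section \ref{sec:impl}}

\begin{proof}[Proof of Lemma \ref{lem:explicit}]
(i) Let $g\ge0$ be a function on $E_j$ with $G=\sup g\in(0,1]$. Put $q=\nu_j(g)/G$ and $\hat q=\hat\mu_j(g)/G$. By data processing, $\KL(\hat\mu_j\|\nu_j)$ is at least the Bernoulli divergence $\mathrm{kl}(\hat q,q)$. The function $qe^{-a_j\mathrm{kl}(\hat q,q)}$ is maximized at $q=(1+a_j\hat q)/(1+a_j)$, and its maximum is at most that value of $q$. Hence
\[
\nu_j(g)e^{-a_j\KL(\hat\mu_j\|\nu_j)}\le(1-\rho_j)\hat\mu_j(g)+\rho_j\sup g .
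\]
This also holds when $g\equiv0$. Apply it to each coordinate in turn.

(ii) On the support of $\hat\mu_j$, let $w_j(x)=\nu_j(\{x\})/\hat\mu_j(\{x\})>0$. Then $\hat\mu_j(w_j)\le1$ and $\KL(\hat\mu_j\|\nu_j)=-\hat\mu_j(\log w_j)$. Jensen's inequality under $f\,d\hat\mu/\hat\psi$ gives
\[
\log\nu(f)\ge\log\hat\mu\Big(f\prod_jw_j\Big)\ge\log\hat\psi+\sum_j\hat\mu_j\big((\hat g_j/\hat\psi)\log w_j\big).
\]
The hypothesis implies $a_j>1$ and makes $\phi_j$ a positive probability density with respect to $\hat\mu_j$. Therefore
\[
\log\nu(f)+D(\nu)/\lambda\ge\log\hat\psi-\sum_j(a_j-1)\hat\mu_j(\phi_j\log w_j).
\]
Gibbs' inequality $\hat\mu_j(\phi_j\log w_j)\le\hat\mu_j(\phi_j\log\phi_j)$ proves the first bound. Next,
\[
(a_j-1)\hat\mu_j(\phi_j\log\phi_j)\le\frac{\Var_{\hat\mu_j}(\hat g_j/\hat\psi)}{a_j-1}
\le\frac{\hat G_j/\hat\psi-1}{a_j-1}\le\frac{\hat G_j}{a_j\hat\psi}.
\]
The second bound follows from $e^{-x}\ge1-x$. If the hypothesis fails, its right side is nonpositive.
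\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:MC}]
The measure $\nu$ built in the proof of Theorem \ref{thm:moment} is independent of the simulation's random numbers. Conditionally on the data, Theorem \ref{thm:moment} with $K=1$ gives $\E[u_t(\nu)^{-\lambda}]\le\nu(f_t)^{-\lambda}$. This adds one step to the induction. The lower certificate is treated in the same way. Both Bernoulli certificates are nondecreasing in the number of successes, because $\mathrm{kl}(\hat q,q)$ increases as $\hat q$ moves away from $q$. The proof of Theorem \ref{thm:band} therefore applies unchanged.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:width}]
(i) We control fluctuations by worst-case conditional means, an idea familiar from polynomial concentration \cite{KV}. Put
\[
\eta=\eps/T,\qquad x=\log(2TN^T/\beta),\qquad r_0=12\lambda/\eta,
\]
so that $r=r_0+2x/\eta^2$ and all $b_j\ge12$. Let $z$ range over the at most $N^T$ vectors whose coordinates are extreme inputs of the appropriate sources. Define
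\[
\hat\mu_j^z=\Big(1-\frac{r_0}{b_j}\Big)\hat\mu_j+\frac{r_0}{b_j}\delta_{z_j},\qquad
\mu_j^z=\Big(1-\frac r{b_j}\Big)\mu_j+\frac r{b_j}\delta_{z_j},
\]
\[
A_j=\max_z\ (\mu_1^z\otimes\dots\otimes\mu_j^z\otimes\hat\mu_{j+1}^z\otimes\dots\otimes\hat\mu_T^z)(f_t).
\]
By Assumption \ref{as:N}, any function obtained by integrating out all but one coordinate of $f_t$ attains its maximum at an extreme input. Hence Lemma \ref{lem:explicit}(i) and \eqref{eq:12} give $U_\lambda(f_t)\le A_0$. For the same reason, replacing any $\mu_l^z$ by $\mu_l$, or any $\hat\mu_l^z$ by $\hat\mu_l$, cannot increase the maximum defining $A_j$.

\emph{Step 1: comparing $A_{j-1}$ with $A_j$.} Fix $j$ and $z$, and let $g$ be the function of coordinate $j$ obtained by integrating out the other coordinates in the definition of $A_j$. It is independent of group $j$. With $a=\mu_j(g)$ and $G=\max g$, its variance is at most $a(G-a)$. By Bernstein's inequality, with probability at least $1-e^{-x}$,
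\[
\hat\mu_j(g)-a\le\sqrt{\frac{2a(G-a)x}{b_j}}+\frac{(G-a)x}{b_j}\le\eta a+\frac{2x(G-a)}{\eta b_j}.
\]
On this event,
\[
\hat\mu_j^z(g)\le(1+\eta)a+\frac{r_0+2x/\eta}{b_j}(G-a)\le(1+\eta)\Big(a+\frac r{b_j}(G-a)\Big)\le(1+\eta)A_j .
\]
Thus, outside an event of probability $TN^Te^{-x}$, we have $A_{j-1}\le(1+\eta)A_j$ for all $j$. Then all $A_j$ are at most $A:=e^\eps A_T$.

\emph{Step 2: bounding $A_T$.} Fix $z$. In a run driven by $\bigotimes_j\mu_j^z$, each position of source $i$ is contaminated independently with probability $\rho_i=rT_i/n_i\le\eta$. If $k$ positions are contaminated, they receive an ordered sample without replacement from the $T_i$ coordinates of $z$ for that source. Each ordered selection has probability $(T_i-k)!/T_i!\le(e/T_i)^k$.

Let $\Pi_i$ be the empirical law of those coordinates. The law of $\mathbf X_i$ is then dominated by $((1-\rho_i)P_i+e\rho_i\Pi_i)^{\otimes T_i}$. Normalizing these measures gives
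\[
A_T\le S^+\prod_i(1+2\rho_i)^{T_i}\le e^{2\eps}S^+ .
\]
So $A\le e^{3\eps}S^+$, which proves the upper bound.

\emph{Step 3: the lower bound.} Let
\[
B_j=(\mu_1\otimes\dots\otimes\mu_j\otimes\hat\mu_{j+1}\otimes\dots\otimes\hat\mu_T)(f_t),
\]
so that $B_0=\hat\mu(f_t)$ and $B_T=S(t)$. Let $g$ now be the corresponding function of coordinate $j$. By the observation before Step 1, $B_j\le A_j$ and $\max g\le b_jA_j/r$. The lower tail inequality for nonnegative variables gives, with probability at least $1-e^{-x}$,
\[
B_j-B_{j-1}\le\sqrt{2x\mu_j(g^2)/b_j}\le A_j\sqrt{2x/r}\le\eta A_j .
\]
Hence $B_0\ge S(t)-\eps A$. Likewise $\hat G_j\le b_jA_0/r_0$, and $a_j\ge b_j/(12\lambda)$, so $\sum_j\hat G_j/a_j\le\eps A$. Lemma \ref{lem:explicit}(ii) yields $L_\lambda(f_t)\ge S(t)-2\eps A$. The total failure probability is at most $T(N^T+1)e^{-x}\le\beta$. Both estimates passed through Lemma \ref{lem:explicit}, so they hold for its bounds too.

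(ii) For $\uP'$ in the definition of $S^+$, the laws of the competitor's data under $\uP$ and $\uP'$ have total variation distance at most $\sum_i(n_i/\kappa)(3rT_i/n_i)=3rT/\kappa$. Under $\uP$, the interval therefore contains both $S(t)$ and $S(t,\uP')$ with probability at least $1-2\alpha-3rT/\kappa$. Let $S(t,\uP')$ increase to $S^+$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bulk}]
Write $S=S(t)$ and $\sigma=\sigma(t)$, and note that $S>0$. Since $\lambda_{k+1}/\lambda_k\to1$, we can choose $\lambda=\lambda_k\sim(S/\sigma)\sqrt{n\log n}$. Then $a_j\sim b_j/\lambda\to\infty$. Also $\ell_k(s)\sim\frac12\log n$, uniformly for $s$ near $S$.

We have $\hat\psi\to S$ in probability. If group $j$ belongs to source $i$, then $\hat g_j$ is independent of that group and converges in mean square to
\[
x\mapsto\frac1{T_i}\sum_{l=1}^{T_i}\Prob(Y>t\mid X_i(l)=x).
\]
Put $u_j=\hat g_j/\hat\psi-1$. These functions are uniformly $O_p(1)$ and satisfy $\hat\mu_j(u_j)=0$. Since source $i$ has $T_i$ groups of size $n_i/T_i$, \eqref{eq:sigma} gives
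\[
\Delta_n:=\sum_j\frac{\hat\mu_j(u_j^2)}{2a_j}=(1+o_p(1))\frac{\lambda\sigma^2}{2nS^2}.
\]
A second-order expansion in Lemma \ref{lem:explicit}(ii) gives $\log L_\lambda(f_t)\ge\log\hat\psi-(1+o_p(1))\Delta_n$.

For the upper certificate, expand $\nu(f_t)$ multilinearly in the differences $\nu_j-\hat\mu_j$. By Pinsker's inequality, the terms of order two and higher total at most $C\sum_j\KL(\hat\mu_j\|\nu_j)$, where $C$ depends only on $T$. Put $a_j'=a_j-C/\hat\psi$. With probability tending to one, every $\nu$ satisfies
\begin{align*}
\log\nu(f_t)-D(\nu)/\lambda
&\le\log\hat\psi+\sum_j\big[\nu_j(u_j)-a_j'\KL(\hat\mu_j\|\nu_j)\big]\\
&\le\log\hat\psi-\sum_ja_j'\,\hat\mu_j\big(\log(1-u_j/a_j')\big).
\end{align*}
The last step is \eqref{eq:DV} with $\varphi=1-u_j/a_j'$, followed by $\log(1-y)\le-y$. Hence $\log U_\lambda(f_t)\le\log\hat\psi+(1+o_p(1))\Delta_n$.

The two functions of $s$ in \eqref{eq:band} are increasing. It follows that every $s\in\mathcal B(t)$ satisfies
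\[
|\log s-\log\hat\psi|\le(1+o_p(1))\Big(\frac{\lambda\sigma^2}{2nS^2}+\frac{\log n}{2\lambda}\Big)
=(1+o_p(1))\frac\sigma S\sqrt{\frac{\log n}n}.
\]
Exponentiating completes the proof.
\end{proof}

\end{document}
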